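\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{When Graph Structure and Node Features Add Up:\\ A Sharp Distribution-Free Recovery Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
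\maketitle

\begin{abstract}
A graph and a set of node features can reveal the classes together when neither does alone. The point at which this happens is known for block models with Gaussian features. We determine it with no model for either source. The graph and the feature vectors are arbitrary, and we assume only that the features are exchangeable within each class. We attach to each source a \emph{strength} in $[0,1)$, which measures how the label vector is spread over its spectrum, and we prove that strengths add. Consider two classes and any fixed number of conditionally independent sources on $n$ nodes. If the strengths sum to more than one, a polynomial-time estimator beats chance by a constant margin from a constant number of labels. For any strengths that sum to less than one, there are instances on which no estimator does so from $o(n)$ labels. We also give an explicit risk bound for any fixed number of classes. The main tool is a second-moment formula for self-avoiding walks of logarithmic length that alternate between two arbitrary matrices, one of them randomly permuted.
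\end{abstract}

\section{Introduction}

In transductive node classification, a learner sees a graph, a feature vector at each node and a few labels, and must predict the other labels. Methods for this task rest on the belief that the graph and the features are worth more together than apart.

Two kinds of theory support this belief. In the contextual stochastic block model (CSBM), the signal-to-noise ratios of the two sources add, and recovery becomes possible when their sum crosses one~\cite{DSMM,LS}. This answer is sharp, but it needs independent edges and Gaussian features. Shahriari-Mehr, Aliakbari, Graell i Amat and Panahi~\cite{source} asked for an answer that applies to a given graph and given features. They showed that a joint convex program certifies perfect recovery under weaker deterministic conditions than its single-source counterparts. Their conditions require each node to be adjacent to most of its class, and they compare certificates rather than what can be recovered. This leaves a basic question: \emph{is there a sharp law for combining a graph with features when neither follows a model?}

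We show that there is. Let $f$ be the standardized label vector. Split the spectrum of the graph into bands, and let band $j$ hold a fraction $d_j$ of the eigenvectors and a fraction $e_j$ of the energy of $f$. Put
\[
\chi_G^2=\sum_j e_j^2/d_j-1,
\]
and define $\chi_X^2$ in the same way from any kernel matrix of the features. The threshold is
\[
\chi_G\,\chi_X=1,\qquad\text{equivalently}\qquad
\frac{\chi_G^2}{1+\chi_G^2}+\frac{\chi_X^2}{1+\chi_X^2}=1 .
\]
The graph may be sparse or dense, homophilous or heterophilous, and full of short cycles. Either source may contain spurious clusters that are much more pronounced than the classes. The only randomness we use in the data is in which node of a class receives which feature vector. We prove the following.

\begin{itemize}
\item \textbf{A single source is not enough.} For every finite value of $\chi$, there are sources that are useless with $o(n)$ labels (Thm.~\ref{thm:single}).
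\item \textbf{Strengths add.} Our main result (Thm.~\ref{thm:main}) gives recovery in polynomial time from $O(1)$ labels whenever $\sum_i\chi_i^2/(1+\chi_i^2)>1$. It holds for any fixed number of sources and for unbalanced classes, with constants that are uniform over instances.
\item \textbf{The threshold is tight.} At every point below it, there are instances on which all estimators fail with $o(n)$ labels (Thm.~\ref{thm:tight}).
\item \textbf{Explicit risk.} For $K$ classes we bound the error by the solution of a $K$-dimensional linear equation (Thm.~\ref{thm:risk}). For two classes and evenly spread bands the bound has a closed form (Cor.~\ref{cor:closed}).
\end{itemize}

\paragraph{Paper roadmap.} Sec.~\ref{sec:setup} defines the model and the strength of a source. Sec.~\ref{sec:single} treats each source alone, and Sec.~\ref{sec:joint} treats them jointly. The proofs are in Apps.~\ref{app:single}--\ref{app:lemmas}.

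\section{Related work}

\paragraph{Covariate-assisted graph clustering.} The CSBM threshold was predicted in~\cite{DSMM}, proved for sparse graphs in~\cite{LS}, and extended to several graphs in~\cite{MN,GHL}. Sharp thresholds are also known for Gaussian canonical correlation analysis~\cite{BHPZ}, for spiked matrices with structured priors~\cite{Aubin}, and for multi-view spiked models~\cite{DHL,YSL}. These results specify the law of the noise. Some also let the labels vary between views, which we do not. We leave the noise in every source arbitrary.

\paragraph{Node classification without a graph model.} Our guarantee complements that of~\cite{source}. It concerns partial recovery and assumes exchangeability, but it covers sparse graphs and overlapping features, and its converse applies to all estimators. Fichtenberger et al.~\cite{FKK} use noisy labels to reduce the error on a graph that is already clusterable. We do not require either source to be informative alone.

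\paragraph{Learning from two views.} Conditional independence of views is the premise of co-training~\cite{BM,BB}, and alternating between two kernels is the idea of alternating diffusion~\cite{LT}. These works do not locate a threshold. The random matrix result closest to ours is due to Bordenave, Qiu and Zhang~\cite{BQZ}. Under sparsity and regularity assumptions, they bound the second eigenvalue of a randomly permuted bistochastic matrix by its normalized Frobenius norm. Our matrices may be dense and signed, as spectral projections usually are.

\paragraph{Techniques.} Self-avoiding walks are a standard estimator in block models~\cite{Mas,HS,LS,GHL}, and are computed by color coding~\cite{AYZ}. Their usual analysis relies on independent entries. We count powers of $n$ as in Male's theory of permutation-invariant matrices~\cite{Male}, which treats words of fixed length. To reach logarithmic length with the exact growth rate, we use a random coloring in the analysis as well (Lemma~\ref{lem:factor}). The filters behind Cor.~\ref{cor:closed} are those of orthogonal approximate message passing~\cite{MP}, and the sum over words in App.~\ref{app:main} is suggested by conditional freeness~\cite{BLS}.

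\section{Problem setup: exchangeable sources and their strengths}
\label{sec:setup}

\subsection{Problem setup and weak recovery}

The nodes $[n]$ are partitioned into classes $\cC_1,\dots,\cC_K$ of sizes $n_a\ge n/M$, where $M$ is a constant. For vectors we write $\ip gh=\frac1n\sum_vg_vh_v$ and $|g|^2=\ip gg$, and squares are entrywise. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ the Frobenius norm and $\circ$ the entrywise product. The vector $\diag W$ is the diagonal of $W$, and $W^\circ$ is $W$ with its diagonal set to zero.

\begin{definition}[Instance]
An instance consists of a partition, an arbitrary graph on $[n]$ and arbitrary feature vectors $\mathbf x_1,\dots,\mathbf x_n$. The learner sees the graph, and sees $\mathbf x_{\pi(v)}$ at node $v$, where $\pi$ is uniform among the permutations that preserve every class. More generally, an instance has $S$ \emph{sources}, each an arbitrary graph or feature table. Sources $2,\dots,S$ are shuffled by independent permutations of this kind. The learner also receives the labels of $m$ independent uniform nodes.
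\end{definition}

This covers every random model in which, given the graph and the labels, the features are exchangeable within classes. In such a model the shuffle does not change the law of the data, so we may condition on the unshuffled data. Independent draws from unknown class distributions are one example.

For $K=2$, let $f$ be the vector that is constant on each class, is positive on $\cC_1$, and has $\ip f\one=0$ and $|f|=1$.

\begin{definition}[Weak recovery]
The \emph{risk} of an estimator $\hat f$ is $\E|\hat f-f|^2$. It achieves \emph{weak recovery} if its risk is at most $1-c$, for a constant $c>0$ independent of $n$.
\end{definition}

Clipping such an estimator to $[-\sqrt M,\sqrt M]$ and rounding it at random gives a classifier with expected balanced accuracy at least $1/2+c/(4\sqrt M)$.

\subsection{Filters, gain and strength}

A \emph{filter} is a symmetric $n\times n$ matrix $W$ with
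\[
\tr W=0,\qquad \|W\|_F^2\le n,\qquad \|W\|\le M .
\]
From each source the learner computes a \emph{bank} of at most $L$ filters, by any rule that commutes with renumbering the nodes. A shuffled source thus yields $W^\pi=(W_{\pi(u)\pi(v)})_{u,v}$, where $W$ is deterministic.

\begin{definition}[Gain and strength]
For $K=2$, the \emph{gain} and the \emph{strength} of a source are
\[
\chi=\max_{W\text{ in the bank}}|\ip f{Wf}|,\qquad \varrho=\frac{\chi^2}{1+\chi^2}.
\]
\end{definition}

These numbers do not depend on $\pi$, and the learner does not know them.

\section{The graph-only and feature-only regimes}
\label{sec:single}

\subsection{The gain of a source}

Take any symmetric matrix built from a source, such as a Laplacian or a kernel matrix, and group its eigenvectors into \emph{bands}. This gives orthogonal projections $\Pi_j$ that sum to $I$. Set
\[
d_j=\tr\Pi_j/n,\qquad e_j=|\Pi_jf|^2,\qquad w_j=e_j/d_j .
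\]

\begin{proposition}\label{prop:gain}
Suppose that $d_j\ge M^{-2}$ for all $j$. The largest gain of a filter $\sum_jg_j\Pi_j$ is $(\sum_je_j^2/d_j-1)^{1/2}$. For every $\eta>0$, a bank whose size depends only on $M$ and $\eta$ comes within $\eta$ of this value for all labelings.
\end{proposition}

The squared gain is therefore the chi-square divergence between the spectrum as seen by the labels and the spectrum as seen by white noise. Two simple filters have familiar gains.

\begin{remark}[Homophily]\label{rem:hom}
Let the classes be balanced. Let the graph have average degree $D$ and adjacency norm at most $M\sqrt D$, and let a fraction $H$ of its edges lie within classes. The adjacency matrix divided by $\sqrt D$ is a filter with gain $\sqrt D\,|2H-1|$.
\end{remark}

\begin{remark}[Linear fit]\label{rem:fit}
Let the feature matrix have rank $\beta n$, with $1/M\le\beta\le1-1/M$, and let $\Pi$ project onto its column space. Let $R^2=|\Pi f|^2$ be the in-sample fit of the labels. Then $(\Pi-\beta I)/\sqrt{\beta(1-\beta)}$ is a filter with gain $|R^2-\beta|/\sqrt{\beta(1-\beta)}$.
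\end{remark}

\subsection{Recovery from one source alone}

\begin{theorem}\label{thm:single}
For every $\chi<\infty$ there are a constant $M$ and a sequence of random labeled graphs with the following properties. The gain is at least $\chi$ with probability tending to one, and every estimator that uses the graph and $o(n)$ labels has risk at least $1-o(1)$. The same holds for feature tables.
\end{theorem}

This also shows that some independence between the sources is necessary. Two identical copies of such a source can have strengths close to one and still be useless.

\section{Recovery from graph structure and node features jointly}
\label{sec:joint}

\subsection{The estimator}
\label{sec:est}

Let $A$ and $B^\pi$ be symmetric matrices with zero diagonal, computed from the graph and from the features. For a parameter $\varepsilon\in(0,1/2]$, put $k=2\lceil\varepsilon^{-1}\log n\rceil$ and
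\begin{equation}\label{eq:phi}
\Phi_{uv}=\sum_{\substack{u_1,\dots,u_k\text{ distinct}\\u_1=u,\ u_k=v}}
B^\pi_{u_1u_2}A_{u_2u_3}B^\pi_{u_3u_4}\cdots B^\pi_{u_{k-1}u_k}.
\end{equation}
The estimator approximates $\Phi$ by color coding and keeps a constant number of its leading singular vectors. This embedding uses no labels. The labels serve only to choose a vector in it.

The idea is as follows. Suppose that $A$ and $B$ are filters with gains $\chi_G$ and $\chi_X$. One round of the walk multiplies the label vector by $\pm\chi_G\chi_X$. Any other pattern, however strongly one source favors it, looks like noise to the other source. A filter does not amplify noise, because $\|W\|_F^2\le n$.

\subsection{Recovery guarantee}

\begin{theorem}[Strengths add]\label{thm:main}
Fix $S$, $L$, $M$ and $\varepsilon>0$. There are constants $c>0$, $m$, $n_0$ and a randomized polynomial-time estimator, depending only on these four parameters, with the following property. On every two-class instance with $n\ge n_0$ and
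\begin{equation}\label{eq:add}
\varrho_1+\dots+\varrho_S\ge1+\varepsilon,
\end{equation}
the estimator has risk at most $1-c$ from $m$ labels.
\end{theorem}

The next theorem shows that the region~\eqref{eq:add} cannot be enlarged.

\begin{theorem}\label{thm:tight}
Let $\varrho_1,\dots,\varrho_S>0$ have sum less than one. There are a constant $M$ and a sequence of random two-class instances with the following properties. Source $i$ has strength at least $\varrho_i$ with probability tending to one, and every estimator that uses all the sources and $o(n)$ labels has risk at least $1-o(1)$. This holds for unbounded computation and adaptively chosen labels.
\end{theorem}

For two sources, $\varrho_G+\varrho_X>1$ is equivalent to $\chi_G\chi_X>1$. We obtain a separation that holds for all estimators.

\begin{corollary}[The graph provably helps]\label{cor:sep}
Whenever $\chi_G\chi_X>1$, there are random instances, having at least these gains with probability tending to one, on which $O(1)$ labels give weak recovery from both sources, while $o(n)$ labels do not give it from either source alone.
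\end{corollary}

\begin{corollary}[Homophily and linear fit]\label{cor:hom}
In the setting of Remarks~\ref{rem:hom} and~\ref{rem:fit}, $O(1)$ labels give weak recovery in polynomial time whenever
\[
D\,(2H-1)^2\,(R^2-\beta)^2\ge(1+\varepsilon)\,\beta(1-\beta).
\]
\end{corollary}

For instance, $D=10$, $H=0.6$, $\beta=0.1$ and $R^2=0.6$ suffice.

\begin{remark}[Generative models]
This comparison is not used in the proofs. Consider the dense CSBM in the notation of~\cite{LS}, with $\lambda^2<1$ and $\mu^2/\gamma<1$. The limiting spectral measures of the labels are known~\cite{Noiry}. For the graph, the density relative to the semicircle law is $(1-\lambda x+\lambda^2)^{-1}$. With narrow bands, the strengths tend to $\lambda^2$ and $\mu^2/\gamma$. Condition~\eqref{eq:add} becomes $\lambda^2+\mu^2/\gamma>1$, which is the information-theoretic threshold of that model. In this sense the CSBM is a worst case among all instances with its strengths.
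\end{remark}

\subsection{Many classes: explicit risk guarantees}

Let $\cH$ be the $K$-dimensional space of vectors that are constant on classes, and let $P$ project onto it. For a symmetric matrix $W$, define operators on $\cH$ and, for $g\in\cH$, a vector in $\cH$ by
\[
\bar W=PWP,\qquad V_W=P(W\circ W)P,\qquad r_W(g)=P[(Wg)^2]-(\bar Wg)^2 .
\]
Here $\bar W$ transports class means, $V_W$ transports noise variances, and $r_W(g)$ is the within-class variance of $Wg$.

\begin{theorem}\label{thm:risk}
Fix $K$, $M$, $\varepsilon\in(0,1/2]$ and $\eta>0$. Let $A,B$ be as in Sec.~\ref{sec:est}, and let $F$ be any matrix computed from the graph, all of norm at most $M$. Let $f\in\cH$ be a given function of the label with $|f|=1$. Suppose that, for all $j\ge0$,
\begin{equation}\label{eq:KS}
\bar B\bar Af=f,\qquad \|(\bar B\bar A)^j\|\le M,\qquad \|(V_BV_A)^j\|\le M(1-\varepsilon)^{2j}.
\end{equation}
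Let $\sigma\in\cH$ be the solution of
\begin{equation}\label{eq:sigma}
\sigma=r_B(\bar Af)+V_B\,r_A(f)+V_BV_A\,\sigma .
\end{equation}
For $n\ge n_0$, a polynomial-time estimator using $m$ labels has risk at most
\begin{equation}\label{eq:risk}
|Ff-f|^2+\ip{\diag(F^\top F)}{\sigma}+\eta,
\end{equation}
where $m$ and $n_0$ depend only on $K,M,\varepsilon,\eta$.
\end{theorem}

With $\bar\sigma=\ip\one\sigma$, the choice $F=I/(1+\bar\sigma)$ gives risk at most $\bar\sigma/(1+\bar\sigma)+\eta$.

Rescaling $A$ does not change the embedding, so the eigenvalue $1$ in~\eqref{eq:KS} is only a normalization. Suppose that $\bar A$ or $\bar B$ is positive semidefinite, and let $\theta$ be the eigenvalue of $\bar B\bar A$ of largest modulus. Then~\eqref{eq:KS} holds after rescaling, with suitable constants, as soon as $\theta^2$ exceeds the spectral radius of $V_BV_A$. This is a Kesten--Stigum condition for two arbitrary matrices.

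For two classes and the bands of Sec.~\ref{sec:single}, put $\psi(s)=\sum_jd_jw_j/(1+sw_j)$. Write $\psi_G$ and $\psi_X$ for the two sources.

\begin{corollary}\label{cor:closed}
For all $M,\delta,\eta>0$ there is $\eta_0>0$ such that the following holds. Suppose that every band of both sources has $d_j\ge\delta$ and $|\diag\Pi_j-d_j\one|\le\eta_0$. If $s,t\in[\delta,1/\delta]$ satisfy
\[
\max\{\psi_G(s),\psi_X(t)\}\le\frac{1-\delta}{1+s+t},
\]
then for large $n$ a polynomial-time estimator has risk at most $1/(1+s+t)+\eta$ from $O(1)$ labels.
\end{corollary}

Since $\psi(s)=1-(1+\chi^2)s+O(s^2)$, suitable $s,t,\delta$ exist whenever $\chi_G\chi_X>1$.

\paragraph{Conclusion.} The additive law of the CSBM holds for arbitrary graphs and features under exchangeability, and it is tight. Three limits should be noted. Tightness is in the worst case, so a particular instance below the threshold may still be recoverable. The hypotheses allow many uninformative nodes, so they cannot give perfect recovery. Finally, the exponent of the running time grows as $\varepsilon\to0$. We do not know whether plain power iteration can replace the self-avoiding walk.

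\begin{thebibliography}{99}\small
\bibitem{AYZ} N. Alon, R. Yuster and U. Zwick. Color-coding. \emph{J. ACM}, 1995.
\bibitem{Aubin} B. Aubin, B. Loureiro, A. Maillard, F. Krzakala and L. Zdeborov\'a. The spiked matrix model with generative priors. \emph{NeurIPS}, 2019.
\bibitem{BB} M.-F. Balcan and A. Blum. A discriminative model for semi-supervised learning. \emph{J. ACM}, 2010.
\bibitem{BHPZ} Z. Bao, J. Hu, G. Pan and W. Zhou. Canonical correlation coefficients of high-dimensional Gaussian vectors: finite rank case. \emph{Ann. Statist.}, 2019.
\bibitem{BM} A. Blum and T. Mitchell. Combining labeled and unlabeled data with co-training. \emph{COLT}, 1998.
\bibitem{BQZ} C. Bordenave, Y. Qiu and Y. Zhang. Spectral gap of sparse bistochastic matrices with exchangeable rows. arXiv:1805.06205.
\bibitem{BLS} M. Bo\.zejko, M. Leinert and R. Speicher. Convolution and limit theorems for conditionally free random variables. \emph{Pacific J. Math.}, 1996.
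\bibitem{DSMM} Y. Deshpande, S. Sen, A. Montanari and E. Mossel. Contextual stochastic block models. \emph{NeurIPS}, 2018.
\bibitem{DHL} H. Du, H. Hu and S. Lepsveridze. Optimal spectral algorithms for correlated two-view models in high dimensions. arXiv:2605.19364.
\bibitem{FKK} H. Fichtenberger, M. Kapralov, E. Kochetkova, S. Lattanzi, D. Mazzali and W. Wrzos-Kaminska. Spectral clustering with side information. arXiv:2511.17326.
\bibitem{GHL} S. Gong, D. Huang and Z. Li. Fundamental limits of community detection in contextual multi-layer stochastic block models. arXiv:2602.08173.
\bibitem{HS} S. Hopkins and D. Steurer. Efficient Bayesian estimation from few samples: community detection and related problems. \emph{FOCS}, 2017.
\bibitem{LT} R. Lederman and R. Talmon. Learning the geometry of common latent variables using alternating-diffusion. \emph{Appl. Comput. Harmon. Anal.}, 2018.
\bibitem{LS} C. Lu and S. Sen. Contextual stochastic block model: sharp thresholds and contiguity. \emph{JMLR}, 2023.
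\bibitem{MP} J. Ma and L. Ping. Orthogonal AMP. \emph{IEEE Access}, 2017.
\bibitem{MN} Z. Ma and S. Nandy. Community detection with contextual multilayer networks. \emph{IEEE Trans. Inf. Theory}, 2023.
\bibitem{Male} C. Male. Traffic distributions and independence: permutation invariant random matrices and the three notions of independence. \emph{Mem. Amer. Math. Soc.}, 2020.
\bibitem{Mas} L. Massouli\'e. Community detection thresholds and the weak Ramanujan property. \emph{STOC}, 2014.
\bibitem{Noiry} N. Noiry. Spectral measures of spiked random matrices. \emph{J. Theoret. Probab.}, 2021.
\bibitem{source} F. Shahriari-Mehr, J. Aliakbari, A. Graell i Amat and A. Panahi. When graph structure provably helps classification: non-asymptotic recovery guarantees. arXiv:2508.20231.
\bibitem{Tal} M. Talagrand. A new look at independence. \emph{Ann. Probab.}, 1996.
\bibitem{YSL} X. Yang, S. Sen and Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. arXiv:2605.19894.
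\end{thebibliography}

\appendix

\section{Proofs for the Single-Source Regimes and the Converse}
\label{app:single}

\subsection{Proof of Proposition~\ref{prop:gain}}

The trace and Frobenius constraints read $\sum d_jg_j=0$ and $\sum d_jg_j^2\le1$, and they imply $|g_j|\le M$. The gain is $|\sum d_j(w_j-1)g_j|$. By Cauchy--Schwarz its maximum is
\[
\Bigl(\sum_j d_j(w_j-1)^2\Bigr)^{1/2}=\Bigl(\sum_je_j^2/d_j-1\Bigr)^{1/2},
\]
attained when $g$ is proportional to $w-1$. There are at most $M^2$ bands, so an $\eta$-net of the feasible $g$ in the maximum norm gives the bank. \qed

\subsection{Proof of Theorems~\ref{thm:single} and~\ref{thm:tight}}
\label{app:converse}

Thm.~\ref{thm:single} is the case $S=1$ of the following construction. Choose $\lambda_i$ with $\lambda_i/(1+\lambda_i)>\varrho_i$ and $\tau:=\sum_i\lambda_i/(1+\lambda_i)<1$. Draw independent uniform labels $y_v\in\{\pm1\}$, so that $\|f-y\|_\infty\to0$ in probability.

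Source $i$ has $2q_i$ tokens, where $q_i=\lceil n/(2\lambda_i)\rceil$. A uniformly random half of them belongs to each class, and every node draws a uniform token of its class. The source can be presented as one-hot features, or as the graph joining nodes with equal tokens. Given $y$, the sources are independent and exchangeable within classes. We let the estimator see all the tokens.

\paragraph{Step 1: the gains.}
Within source $i$, the tokens of the nodes are unconditionally independent and uniform. Let $N$ be the adjacency matrix of the token graph, keeping only cliques of size at most $R$. Then $\|N\|\le R$ and $y^\top Ny=\|N\|_F^2$. By the bounded differences inequality, $\|N\|_F^2/n$ converges in probability to $\E[Z\mathbf 1_{Z<R}]$, where $Z$ is Poisson with mean $\lambda_i$. This is also the limit of the squared gain of $\sqrt n\,N/\|N\|_F$. It tends to $\lambda_i$ as $R\to\infty$, so a fixed $R$ gives the required strength and a bounded norm.

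\paragraph{Step 2: the components are small.}
Join two nodes if they share a token in some source. A shortest path never uses the same source twice in a row. A given sequence of distinct nodes is a path with sources $i_1,\dots,i_t$ with probability $\prod_r(2q_{i_r})^{-1}$. The expected size of the component of a node is therefore at most $1+\sum_{t\ge0}\lambda^\top T^t\one$, where $T_{ij}=\lambda_j\mathbf 1_{i\ne j}$.

The positive vector $u_i=1/(1+\lambda_i)$ satisfies $(Tu)_i=u_i-(1-\tau)<u_i$, so the series converges. Hence, with probability $1-O(1/\Lambda)$, the squared component sizes sum to at most $\Lambda n$. With probability $1-o(1)$, every source also has $\Omega(n)$ unused tokens. Fix an observation with both properties.

\paragraph{Step 3: the posterior is nearly uniform.}
The labels are constant on components. Let $\nu$ be the uniform law on such labelings. Suppose that source $i$ uses $g_i$ tokens, of which $g_i^+$ have label $+1$. The posterior weight of a labeling is proportional to
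\[
\prod_i\binom{2q_i-g_i}{q_i-g_i^+}.
\]
Each factor is largest when $g_i^+$ is closest to $g_i/2$. Under $\nu$, the variable $g_i^+$ has mean $g_i/2$ and variance at most $\Lambda n$. So with $\nu$-probability at least $1/2$, all the deviations are $O(\sqrt n)$, and the weight is within a factor $n^{O(\sqrt n)}$ of its maximum. The posterior is therefore at most $e^{o(n)}\nu$.

\paragraph{Step 4: few labels do not help.}
Fix the internal randomness of the estimator and clip its output to $[-2,2]$. It has $2^{o(n)}$ possible outputs $\hat f$. For each of them, Hoeffding's inequality gives $\nu(\ip{\hat f}y>\eta)\le e^{-\eta^2n/(8\Lambda)}$. By Step~3 and a union bound, $|\hat f-y|^2\ge1-2\eta$ with posterior probability $1-o(1)$. Let $n\to\infty$, and then let $\eta\to0$ and $\Lambda\to\infty$. \qed

\section{Proofs for the Combined Regime}
\label{app:joint}

Constants depend only on the fixed parameters, $n$ is large, and $\tO$ hides a fixed power of $\log n$. We write vectors and operators on $\cH$ in the basis $\one_{\cC_a}/\sqrt{n_a}$.

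\subsection{Factorization over components}

A \emph{diagram} is a set $U$ of $O(\log n)$ vertices carrying two multigraphs, its \emph{graph side} and its \emph{feature side}. Each side has maximum degree at most two, where a loop counts twice. Each edge $e$ carries a deterministic symmetric matrix $Q^e$ of norm $O(1)$. For $\kappa:U\to[K]$, let
\[
Z(\kappa)=\sum_\phi\ \prod_{\substack{e=xx'\\\text{graph side}}}Q^e_{\phi(x),\phi(x')}\prod_{\substack{e=xx'\\\text{feature side}}}Q^e_{\pi\phi(x),\pi\phi(x')},
\]
where $\phi$ ranges over the injective maps with $\phi(x)\in\cC_{\kappa(x)}$. The \emph{value} of the diagram is $\sum_\kappa\E Z(\kappa)$.

A \emph{component} $c$ is a connected component of one side, possibly an isolated vertex. It is a path or a cycle, and $|c|$ denotes its number of vertices. Every vertex lies in exactly two components. Let $I_c(\kappa)$ be the injective sum for $c$ alone, which does not depend on $\pi$, and put
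\[
\bar T_c(\kappa)=I_c(\kappa)\prod_{x\in c}n_{\kappa(x)}^{-1/2}.
\]
For an isolated vertex, $\bar T_c$ is the vector $\one$. For a loop carrying $Q$ it is $P\diag Q$. For a single edge it is the matrix $PQ^\circ P$. For a double edge carrying two copies of $W=W^\circ$ it is $V_W$.

\begin{lemma}\label{lem:factor}
Let $(p_x)_{x\in U}$ be positive, with sum at most one and $1/p_x=O(\log n)$. There are an event $\cE$ and random variables $T_c(\kappa)$, depending on $\kappa$ only through its restriction to $c$, such that
\[
\E Z(\kappa)=\E\Bigl[\mathbf 1_\cE\prod_cT_c(\kappa)\Bigr]+O(e^{-\Omega(\sqrt n)})
\]
for all $\kappa$, and the following hold.
\begin{enumerate}
\item[(a)] On $\cE$, $|T_c|\le n^{1-|c|/2}\prod_{x\in c}(C/p_x)$.
\item[(b)] On $\cE$, if $|c|\le2$ then $T_c=\bar T_c+\tO(n^{3/4-|c|/2})$.
\item[(c)] If $|c|=3$ then $\E[\mathbf 1_\cE T_c]=\bar T_c+\tO(n^{-3/4})$.
\end{enumerate}
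\end{lemma}

\begin{proof}
Color the nodes independently of each other and of $\pi$, giving color $x$ with probability $p_x$ and a blank color otherwise. Let $\cD_{xa}$ be the set of nodes of color $x$ and class $a$, and let $\cD'_{xa}=\pi(\cD_{xa})$. The coloring $\cD'$ has the same law as $\cD$. For a graph-side component, let $\Sigma_c(\kappa)$ be the sum of the product of its edge entries over all maps with $\phi(x)\in\cD_{x\kappa(x)}$. For a feature-side component, use $\cD'$ and the unpermuted matrices. Define
\[
T_c(\kappa)=\Sigma_c(\kappa)\prod_{x\in c}\bigl(p_x|\cD_{x\kappa(x)}|\bigr)^{-1/2},
\]
with $T_c=0$ if one of these sets is empty.

A map $\phi$ on $U$ respects the colors with probability $\prod_xp_x$ if it is injective, and never otherwise. Given $\cD$ and $\cD'$, the restrictions $\pi:\cD_{xa}\to\cD'_{xa}$ are independent uniform bijections. For a map that respects the colors, the points $\pi\phi(x)$ are thus independent and uniform in the sets $\cD'_{x\kappa(x)}$. Averaging over them gives the exact identity
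\[
\E Z(\kappa)=\E\prod_cT_c(\kappa).
\]

For a cycle, $\Sigma_c$ is the trace of a product of edge matrices and coordinate projections. For a path, it is a bilinear form of such a product in two indicator vectors. In both cases $|\Sigma_c|\le nC^{|c|}$. Also $\E\Sigma_c=I_c\prod_{x\in c}p_x$.

Let $\cE$ be the event that every $|\cD_{xa}|$, and every $\Sigma_c(\kappa)$ with $|c|\le2$, is within $n^{3/4}$ of its mean. We claim that $\cE$ fails with probability $e^{-\Omega(\sqrt n)}$. Hoeffding's inequality handles the sizes and the case $|c|=1$.

For $|c|=2$ we have $\Sigma_c=g^\top Qg'$, where $g,g'$ indicate disjoint color sets and $Q$ is an edge matrix or the entrywise product of two. In either case $\|Q\|=O(1)$. Polarize, and split $Q$ into its positive and negative parts. This expresses $\Sigma_c$ through four convex quadratic forms in $g\pm g'$, each $O(\sqrt n)$-Lipschitz on $[-1,1]^n$. Each of the vectors $g\pm g'$ has independent coordinates. Talagrand's inequality~\cite{Tal} states that a convex $\Lambda$-Lipschitz function of independent $[-1,1]$-valued variables deviates from its mean by $t$ with probability at most $Ce^{-t^2/(C\Lambda^2)}$. The claim follows.

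We always have $\prod_c|T_c|\le e^{O(\log^2n)}$, so the complement of $\cE$ contributes $O(e^{-\Omega(\sqrt n)})$. On $\cE$ we have $p_x|\cD_{xa}|=p_x^2n_a(1+\tO(n^{-1/4}))$. Substituting this into the definition of $T_c$ gives (a)--(c).
\end{proof}

\subsection{Moments of the walk matrix}

\begin{proposition}\label{prop:moments}
Under the assumptions of Thm.~\ref{thm:risk}, let $h=\bar Af$ and $z=\Phi h$. For deterministic $g$ and symmetric $Q$ with $|g|,\|Q\|=O(1)$,
\begin{align}
\E\ip gz&=\ip gf+\tO(n^{-1/4}),\label{eq:m1}\\
\E\ip z{Qz}&=\ip f{Qf}+\ip{\diag Q}\sigma+\tO(n^{-1/4}),\label{eq:m2}\\
\E\|\Phi\|_F^2&=O(1).\label{eq:m3}
\end{align}
\end{proposition}

\noindent\emph{Proof.} Put $\omega=1-\varepsilon$, so that $\omega\ge1/2$ and $\omega^k\le n^{-2}$. Let $W_t=B$ for odd $t$ and $W_t=A$ for even $t$, and write $V_t=V_{W_t}$. Let $m_t=f$ for odd $t$ and $m_t=h$ for even $t$. Then $m_t=\bar W_tm_{t+1}$. Note that $\Phi$ is symmetric.

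\paragraph{Step 1: long products are stable.}
By~\eqref{eq:KS}, all alternating products of $\bar A$ and $\bar B$ have norm at most $C$. So do all alternating products of $V_A/\omega$ and $V_B/\omega$. Take such a product with $j\le2k$ factors, and perturb each factor by at most $\delta=\tO(n^{-1/4})$. In the expansion, a term with $r$ perturbations has norm at most $C^{r+1}\delta^r$. The product therefore changes by at most $C((1+C\delta)^j-1)=\tO(n^{-1/4})$.

\paragraph{Step 2: the first moment.}
We have $\ip gz=\tr(Q_0\Phi)$ with $Q_0=(gh^\top+hg^\top)/(2n)$. Its mean is the value of a cyclic diagram whose components are all single edges. Moreover $PQ_0^\circ P=\bar Q_0+O(1/n)$. By Lemma~\ref{lem:factor}(b) and Step~1, the value is $\ip g{\bar W_1\cdots\bar W_{k-1}h}+\tO(n^{-1/4})$. This proves~\eqref{eq:m1}.

\paragraph{Step 3: overlap patterns.}
Both remaining quantities have the form $\E\tr(Q\Phi Q'\Phi)$. We take $Q'=hh^\top/n$ for~\eqref{eq:m2} and $Q=Q'=I$ for~\eqref{eq:m3}. The trace is a sum over two walks, with \emph{slots} $1,\dots,k$ and $1',\dots,k'$. An edge carrying $Q$ joins $1$ to $1'$, and an edge carrying $Q'$ joins $k$ to $k'$. We place both edges on the graph side.

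The coincidences between the walks form a \emph{pattern}, that is, a partial matching between the two sets of slots. Identifying matched slots gives a connected diagram with $2k$ edges. A matched vertex has degree two on both sides, and an unmatched vertex has degree one on both sides. We must sum the values of these diagrams. There are $e^{O(\log^2n)}$ choices of a pattern and of $\kappa$, so the additive errors in Lemma~\ref{lem:factor} are negligible in total, and we omit them.

Call a component \emph{regular} if it has two vertices and contains neither the $Q$ edge nor the $Q'$ edge. It is then a single edge between unmatched vertices or a double edge between matched vertices. Let $d$ be the number of regular double edges, let $\ell$ be the number of loops, and put
\[
s=\sum_{c\text{ irregular}}|c|,\qquad \Delta=\sum_{|c|\ge3}(|c|-2).
\]
Only the $Q$ and $Q'$ edges can be loops. Hence
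\[
\ell\le2,\qquad s\le\min(3\Delta+4,\,4k),\qquad \sum_c(1-|c|/2)=(\ell-\Delta)/2 .
\]

\paragraph{Step 4: the value of one pattern.}
\emph{Mark} the vertices that lie in an irregular component. An unmarked vertex lies in two regular components of the same type, one on each side. A marked vertex lies in at most one. The regular components thus form at most $s$ alternating chains, with marked ends and unmarked interiors. No chain is closed, because the diagram is connected and has a marked vertex. Each chain consists only of single edges or only of double edges.

Apply Lemma~\ref{lem:factor} with $p_x=1/(2s)$ for marked vertices and $p_x=1/(4k)$ for the others. Fix the classes of the marked vertices, in one of at most $K^s$ ways. Summing over the classes inside a chain gives an entry of a matrix product. By Step~1, this entry is at most $C$ for a chain of single edges, and at most $C\omega^j$ for a chain of $j$ double edges. Bounding the irregular components by Lemma~\ref{lem:factor}(a), we obtain
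\begin{equation}\label{eq:pattern}
|\text{value}|\le(Cs)^{s}\,n^{(\ell-\Delta)/2}\,\omega^d .
\end{equation}

\paragraph{Step 5: counting patterns.}
List the matched pairs that are marked, and record for each the sides on which its component is irregular. This list determines the pattern. Indeed, if a matched pair lies in a regular component, then the neighbors of its two slots on that side are matched to each other. We can therefore follow each chain of double edges from one listed pair to the next, and every unmarked matched pair lies on such a chain. So at most $(Ck^2)^{3\Delta+4}$ patterns have a given $\Delta$. This count, multiplied by the factor $(Cs)^s$ in~\eqref{eq:pattern}, is at most $(\log n)^{C(\Delta+1)}$.

\paragraph{Step 6: only a common prefix and suffix matter.}
Call a pattern \emph{standard}, of type $(i,j)$, if $i+j<k$ and its pairs are exactly $(t,t')$ for $t\le i$ and for $t>k-j$. We show that all other patterns contribute $\tO(n^{-1/2})$ in total.

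Suppose first that all slots are matched. The irregular components have at most $s$ edges, so $d\ge k-s/2$ and $\omega^d\le2^sn^{-2}$. These patterns contribute at most
\[
\sum_{\Delta\ge0}(\log n)^{C(\Delta+1)}n^{-1-\Delta/2}=\tO(1/n).
\]

Now take a nonstandard pattern with an unmatched slot. We claim that $\Delta\ge\ell+1$. Let $i$ and $j$ be maximal such that $(t,t')$ is a pair for all $t\le i$ and all $t>k-j$. Then $i+j<k$ and $\ell=\mathbf 1_{i\ge1}+\mathbf 1_{j\ge1}$.

If $i\ge1$, the vertex $i$ has the two distinct neighbors $i+1$ and $(i+1)'$ on one side. We call this a \emph{fork} with center $i$. If $j\ge1$, there is likewise a fork with center $k+1-j$. Neither center belongs to the other fork. The two walks have equally many unmatched slots, so the range $i<t\le k-j$ contains both a matched and an unmatched slot of the first walk. It therefore contains a matched slot $t$ next to an unmatched one. The component of the edge between them is a path, and $t$ is an interior vertex of this path.

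A path contributes to $\Delta$ its number of interior vertices. A cycle contributes at least one if it contains a fork. It contributes at least two if it contains both forks, since it then has at least four vertices. The $\ell$ centers and the vertex $t$ are distinct, so $\Delta\ge\ell+1$. These patterns contribute at most
\[
\sum_{\Delta\ge1}(\log n)^{C(\Delta+1)}n^{-\max(1,\Delta-2)/2}=\tO(n^{-1/2}).
\]

A standard pattern has $\Delta=\ell$, $s\le8$ and $d\ge i+j-2$. By~\eqref{eq:pattern}, its value is $O(\omega^{i+j})$. Summing over $i$ and $j$ proves~\eqref{eq:m3}.

\paragraph{Step 7: evaluating the standard patterns.}
Let $Q'=hh^\top/n$, whose diagonal entries are $O(1/n)$. If $j\ge1$, Lemma~\ref{lem:factor}(b) bounds the $Q'$ loop by $\tO(n^{1/4})$ in place of $O(n^{1/2})$. These patterns thus contribute $\tO(n^{-1/4})$. Type $(0,0)$ has only single edges, and its value is $\ip f{Q^\circ f}+\tO(n^{-1/4})$, as in Step~2.

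Type $(i,0)$ with $i\ge1$ consists of the $Q$ loop, a chain of $i-1$ double edges, a fork, and two chains of single edges joined by the $Q'$ edge. By Lemma~\ref{lem:factor}(a,b) and Step~1, we may replace $T_c$ by $\bar T_c$ for every component except the fork, at a cost of $\tO(n^{-1/4})$. The result is linear in the fork, so Lemma~\ref{lem:factor}(c) lets us replace the fork as well. The single edges contract to $m_{i+1}m_{i+1}^\top/n$. At a node $v$, the fork gives
\[
\sum_{u\ne u'}(W_i)_{vu}(W_i)_{vu'}(m_{i+1})_u(m_{i+1})_{u'}
=(W_im_{i+1})_v^2-\bigl((W_i\circ W_i)\,m_{i+1}^2\bigr)_v .
\]
Since $P[(W_im_{i+1})^2]=r_{W_i}(m_{i+1})+m_i^2$, the value of the pattern is
\[
\bigl\langle\diag Q,\ V_1\cdots V_{i-1}\bigl[r_{W_i}(m_{i+1})+m_i^2-V_im_{i+1}^2\bigr]\bigr\rangle+\tO(n^{-1/4}).
\]
Sum over $1\le i<k$. The first terms in the brackets give the Neumann series of~\eqref{eq:sigma}, up to $O(\omega^k)$. The other terms telescope to $f^2+O(\omega^k)$. Finally, $\ip f{Q^\circ f}+\ip{\diag Q}{f^2}=\ip f{Qf}$, which proves~\eqref{eq:m2}. \qed

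\subsection{Proof of Theorem~\ref{thm:risk}}

Prop.~\ref{prop:moments}, with $Q=F^\top F$ and $g=F^\top f$, gives
\[
\E|Fz-f|^2=|Ff-f|^2+\ip{\diag(F^\top F)}\sigma+\tO(n^{-1/4}).
\]
By Lemma~\ref{lem:color}, we can compute in polynomial time a matrix $\hat\Phi$ with $\E\|\hat\Phi-\Phi\|_F^2\le1/n$. Let $\cU(A,B)$ be the span of its $r$ leading left singular vectors. The next singular value is at most $\|\hat\Phi\|_F/\sqrt r$. Hence, in the norm $|\cdot|$,
\[
\dist(z,\cU(A,B))\le\bigl(\|\hat\Phi\|_F/\sqrt r+\|\hat\Phi-\Phi\|\bigr)\,|h| .
\]
By~\eqref{eq:m3}, the mean square of this distance is $O(1/r+1/n)$. For a large enough constant $r$ we conclude that
\begin{equation}\label{eq:space}
\E\dist\bigl(f,F\,\cU(A,B)\bigr)^2\le|Ff-f|^2+\ip{\diag(F^\top F)}\sigma+\eta/2 .
\end{equation}
Lemma~\ref{lem:fit} now gives~\eqref{eq:risk}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

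By Lemma~\ref{lem:fit}, it suffices to compute, without labels, a space $\cU$ of bounded dimension with
\begin{equation}\label{eq:goal}
\E\dist(f,\cU)^2\le1-c .
\end{equation}
Whenever there are boundedly many choices, the learner tries them all and adds up the resulting spaces. We may therefore assume that it knows the best filter in each bank. Condition~\eqref{eq:add} forces $S\ge2$, and we argue by induction on $S$.

\paragraph{Step 1: cleaning a filter.}
Let $J$ project onto $\one^\perp$. For a filter $W$, put $\widetilde W=(JWJ)^\circ$. Add to $\cU$ the two vectors $\diag(JWJ)$ and $(\widetilde W\circ\widetilde W)\one$, whose entries are bounded. Call $W$ \emph{$\eta$-neutral} if both have inner product with $f$ at most $\eta$ in absolute value. If $W$ is not $\eta$-neutral, then $\dist(f,\cU)^2\le1-\Omega(\eta^2)$ and we are done. So we assume that the filters are $\eta$-neutral, for a small constant $\eta$ chosen below.

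The mean of $\diag(JWJ)$ is $O(1/n)$, because $\tr W=0$. The mean of $(\widetilde W\circ\widetilde W)\one$ is $\|\widetilde W\|_F^2/n\le1$. Since $\one$ and $f$ span $\cH$, neutrality controls the class averages of both vectors. This gives
\begin{equation}\label{eq:clean}
P\widetilde WP=\begin{pmatrix}0&0\\0&\ip f{Wf}\end{pmatrix}+O(\eta)\ \text{ in the basis }(\one,f),
\qquad V_{\widetilde W}\one\le(1+O(\eta))\,\one .
\end{equation}

\paragraph{Step 2: two sources.}
Condition~\eqref{eq:add} implies $\chi_1^2\chi_2^2\ge1+\varepsilon$. Let $A$ and $B$ be the cleaned filters. By~\eqref{eq:clean}, for small $\eta$ the matrix $\bar B\bar A$ has a real eigenvalue $\theta$ with $|\theta|=\chi_1\chi_2+O(\eta)$, and a corresponding unit eigenvector $f'=f+O(\eta)$. Its other eigenvalue is $O(\eta)$, with eigenvector $\one+O(\eta)$. So the powers of $\bar B\bar A/\theta$ are bounded. The operators $V_A$ and $V_B$ preserve nonnegative vectors, so~\eqref{eq:clean} also gives
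\[
\|(V_BV_A/\theta^2)^j\|\le C\Bigl(\frac{1+O(\eta)}{1+\varepsilon}\Bigr)^j .
\]
Thus $(A/\theta,B,f')$ satisfies~\eqref{eq:KS}, with constants that are uniform over all small $\eta$. In particular $\bar\sigma\le C_0$, with $C_0$ independent of $\eta$. The space $\cU(A/\theta,B)$ can be computed without knowing $\theta$. Applying~\eqref{eq:space} with $F=I/(1+C_0)$ gives
\[
\E\dist\bigl(f,\cU(A/\theta,B)\bigr)^2\le\frac{C_0}{1+C_0}+O(\eta).
\]
For small $\eta$ this proves~\eqref{eq:goal} when $S=2$.

\paragraph{Step 3: walks of bounded length.}
Let $S\ge3$. If some strength is below $\varepsilon/2$, discard that source and use induction. Otherwise we merge the first two sources into one. Let $A,B$ be their cleaned filters, and let $a_1,a_2$ be the signed gains $\ip f{Wf}$ of the original filters.

For an alternating word $w$ in the letters $A,B$, define $\Phi_w$ as in~\eqref{eq:phi}, with edge matrices given by the letters of $w$. Let $a^w$ be the product of $a_1$ over the letters $A$ and of $a_2$ over the letters $B$. We claim that, for nonempty words of bounded length,
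\begin{equation}\label{eq:words}
\ip f{\Phi_wf}=a^w+O(\eta)+o_{\mathbb P}(1),\qquad
\E\|\Phi_w\|_F^2\le(1+O(\eta))\,n,\qquad
\E\tr(\Phi_w\Phi_{w'}^\top)=O(1)\quad(w\ne w').
\end{equation}

Consider a diagram of bounded size, and take $p_x=1/|U|$ in Lemma~\ref{lem:factor}. Its \emph{incidence graph} has the components as nodes, and each $x\in U$ is an edge between the two components that contain it. By Lemma~\ref{lem:factor}(a), $\E Z(\kappa)=O(n^{\#\text{components}-|U|})$. For a connected diagram this is $O(n)$, and it is $O(1)$ unless the incidence graph is a tree.

The mean of $\ip f{\Phi_wf}$ comes from one path, weighted at both ends by the class values of $f$. By Lemma~\ref{lem:factor}(b) and~\eqref{eq:clean}, it equals $a^w+O(\eta)$. In the second moment, two disjoint paths give the square of the mean up to $o(1)$. Two intersecting paths form a connected diagram and give $O(1/n)$. This proves the first claim.

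The trace $\tr(\Phi_w\Phi_{w'}^\top)$ is a sum over two paths with the same first vertex and the same last vertex. Each path is a trail in the incidence graph, and the two trails have the same first edge and the same last edge. In a tree such a trail is unique. So the value is $O(1)$ unless $w=w'$ and the paths coincide. In that case Lemma~\ref{lem:factor}(b) gives the value $n\ip\one{V_{w_1}V_{w_2}\cdots\one}+o(n)$. Now~\eqref{eq:clean} proves the other two claims.

\paragraph{Step 4: merging two sources.}
Let $s_q=\sum_w(a^w)^2$, where $w$ ranges over the alternating words of lengths $1,\dots,q$. If $a_1^2a_2^2<1$, then
\[
1+s_q\ \longrightarrow\ \frac{(1+a_1^2)(1+a_2^2)}{1-a_1^2a_2^2},
\]
and otherwise $s_q\to\infty$. Hence $s_q/(1+s_q)$ increases to $\min(1,\varrho_1+\varrho_2)$. By Dini's theorem the convergence is uniform for $a\in[-M,M]^2$. Fix $q$ so that the gap is at most $\varepsilon/8$. Note that $s_q\ge a_1^2\ge\varepsilon/2$.

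For $t$ in an $\eta$-net of $[-M,M]^2$, let $Y_t=\sum_wt^w\Phi_w$, summed over the same words. This matrix is symmetric, has zero diagonal and can be computed in polynomial time. Its norm is bounded, by Lemma~\ref{lem:color}. So the matrices
\[
Y_t\big/\max\bigl\{\sqrt{\varepsilon/2},\ \|Y_t\|_F/\sqrt n\bigr\}
\]
form a bank of filters, with new constants $L$ and $M$.

For the net point $t$ nearest to $a$, \eqref{eq:words} gives $\ip f{Y_tf}=s_q+O(\eta)+o_{\mathbb P}(1)$ and $\E\|Y_t\|_F^2/n\le s_q+O(\eta)$. Take $\eta$ small. By Markov's inequality, with probability bounded away from zero the squared gain of the bank is at least $s_q/(1+\varepsilon/8)$. Its strength is then at least $\min(1,\varrho_1+\varrho_2)-\varepsilon/4$.

Condition on the permutation of the second source, and treat this bank as a new first source. The remaining permutations are still independent and uniform. On the event above, the $S-1$ strengths sum to at least $1+\varepsilon/4$, since $\varrho_3\ge\varepsilon/2$. The induction hypothesis applies on this event, and $\dist(f,\cU)\le1$ always. This proves~\eqref{eq:goal}. \qed

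\subsection{Proof of Corollaries~\ref{cor:sep} and~\ref{cor:hom}}

Gains are at most $M$, so $\chi_G^2\chi_X^2\ge1+\varepsilon$ implies $\varrho_G+\varrho_X\ge1+\varepsilon/(1+M^2)^2$. Cor.~\ref{cor:hom} now follows from Thm.~\ref{thm:main}. For Cor.~\ref{cor:sep}, use two token sources from App.~\ref{app:converse}, with $\lambda_1>\chi_G^2$ and $\lambda_2>\chi_X^2$. Each source alone falls under the case $S=1$ of that proof, and Thm.~\ref{thm:main} applies to the pair. \qed

\subsection{Proof of Corollary~\ref{cor:closed}}

For the graph, write $\psi=\psi_G(s)$ and $g_j=w_j/(1+sw_j)-\psi$. Then $\sum d_jg_j=0$ and $g_j(1+sw_j)=(1-s\psi)w_j-\psi$. Summing the last identity against $d_j$ and against $d_jg_j$ gives
\[
a:=\sum_jd_jw_jg_j=\frac{1-\psi-s\psi}{s}\ge\delta^2,\qquad
\sum_jd_jg_j^2(1+sw_j)=(1-s\psi)\,a .
\]
Let $W=a^{-1}\sum_jg_j\Pi_j$, so that $\ip f{Wf}=1$. Put $u=|Wf|^2-1\ge0$ and $v=\|W\|_F^2/n$. Define $u',v'$ in the same way from the features, with $t$ in place of $s$. Then
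\[
u+\frac vs=\frac{\psi}{1-\psi-s\psi}\le\frac{1-\delta}t,\qquad
u'+\frac{v'}t\le\frac{1-\delta}s,
\]
and hence $vv'\le(1-\delta)^2$.

Let $A=(JWJ)^\circ$, and define $B$ likewise. The hypothesis on the bands gives $|\diag W|=O(\eta_0)$ and $|\diag(W^2)-v\one|=O(\eta_0)$. The matrix $JWJ-W$ has bounded rank and norm. It follows that, in the basis $(\one,f)$,
\[
\bar A=\begin{pmatrix}0&0\\0&1\end{pmatrix}+O(\eta_0),\qquad
V_A\one=v\one+O(\eta_0),\qquad \ip\one{r_A(f)}\le u+O(\eta_0),
\]
and similarly for $B$. As in Step~2 of App.~\ref{app:main}, condition~\eqref{eq:KS} holds after changing $f$ and the scale of $A$ by $O(\eta_0)$. The operators $V_A,V_B$ are symmetric, so pairing~\eqref{eq:sigma} with $\one$ gives
\[
\bar\sigma\le u'+v'(u+v\bar\sigma)+O(\eta_0).
\]
The map $x\mapsto u'+v'(u+vx)$ has slope at most $(1-\delta)^2$ and sends $1/s$ below $1/s$. Therefore $\bar\sigma\le1/s+O(\eta_0)$.

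Take $F=\sum_j\frac{sw_j}{1+sw_j}\Pi_j$. Up to $O(\eta_0)+\eta/2$, the right side of~\eqref{eq:space} is at most
\[
\sum_jd_j\,\frac{w_j+sw_j^2}{(1+sw_j)^2}=\psi_G(s)\le\frac1{1+s+t}.
\]
The learner tries all band coefficients of the two filters and of $F$ on an $\eta_0$-grid. This changes the estimates by $O(\eta_0)$ and keeps the dimension bounded. Lemma~\ref{lem:fit} completes the proof. \qed

\section{Lemmas}
\label{app:lemmas}

\begin{lemma}[Color coding]\label{lem:color}
Let $W_1,\dots,W_{k-1}$ have norm at most $M$, where $M\ge1$. Let $\Phi$ be the sum over self-avoiding walks with these edge matrices, as in~\eqref{eq:phi}. Then $\|\Phi\|\le(eM)^k$. Moreover, $O(kn^2(eM)^{2k})$ matrix multiplications give a random matrix $\hat\Phi$ with $\E\|\hat\Phi-\Phi\|_F^2\le1/n$.
\end{lemma}

\begin{proof}
Give each node an independent uniform color $c(v)\in[k]$, and give each color $j$ an independent uniform sign $\xi_j$. Let $R$ be the diagonal matrix with entries $\xi_{c(v)}$, and put
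\[
Y=\frac{k^k}{k!}\,\xi_1\cdots\xi_k\;RW_1RW_2\cdots W_{k-1}R .
\]
A walk on $k$ nodes survives the average over signs exactly when it uses every color once. This has probability $k!/k^k$ if its nodes are distinct, and probability zero otherwise. So $\E Y=\Phi$, while $\|Y\|\le(eM)^k$ and $\|Y\|_F^2\le n(eM)^{2k}$. Average $\lceil n^2(eM)^{2k}\rceil$ independent copies of $Y$.
\end{proof}

\begin{lemma}[Fitting in bounded dimension]\label{lem:fit}
Let $f\in\cH$ have $|f|=1$, and let $\cU$ be a space of dimension at most $r$ chosen without the labels. From $m=m(r,M,\eta)$ labels one can compute $\hat f$ with $\E|\hat f-f|^2\le\E\dist(f,\cU)^2+\eta$. The class values of $f$ are assumed known, unless $f$ is the standardized two-class label vector.
\end{lemma}

\begin{proof}
We have $\|f\|_\infty\le\sqrt M$, and the projection of $f$ lies in the unit ball of $\cU$. Take an $\eta'$-net of this ball of size $O(1/\eta')^r$. Clip its vectors to $[-\sqrt M,\sqrt M]$, which does not increase their distance to $f$. Output the clipped vector with the least squared error on the labeled nodes. By Hoeffding's inequality and a union bound, the expected excess risk is $O(\eta'+M\sqrt{r\log(1/\eta')/m})$.

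For the standardized two-class vector, the two values of $f$ are Lipschitz functions of $n_1/n\in[1/M,1-1/M]$. Estimating this proportion from $m$ further labels adds $O(m^{-1/2})$ to the risk. Take $\eta'$ small and then $m$ large.
\end{proof}

\end{document}
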